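\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{{\cal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\len}{\operatorname{len}}

\title{A short proof of low-dimensional bounds\\ on the price of explainability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of explainability measures how much more a clustering can cost when its groups must be the leaves of a decision tree. Laber and Murtinho proved that, in $\mathbb{R}^d$, this price is $O(d\log k)$ for $k$-medians and $O(dk\log k)$ for $k$-means.

We derive both bounds from one deterministic greedy rule. Its analysis consists of an averaging step and a geometric progression, and it uses no outside result. For $k$-means it gives $O(dk)$.

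As a separate contribution, we give a short proof of the known bound $1+H_{k-1}$ for $k$-medians and show that $4d+2$ is also an upper bound. The price for $k$-medians is therefore $\Theta(\min\{d,\log k\})$.
\end{abstract}

\section{Introduction}
A clustering is easier to inspect when membership in each group can be decided by a few comparisons between a feature and a number. Dasgupta, Frost, Moshkovitz and Rashtchian \cite{DFMR} made this precise by asking for the groups to be the leaves of a small decision tree. They showed that the requirement multiplies the optimal cost by $O(k)$ for $k$-medians and by $O(k^2)$ for $k$-means.

Laber and Murtinho \cite{LM} improved these bounds in low dimensions, to $O(d\log k)$ and $O(dk\log k)$. We regard this pair of bounds (their Theorems 3 and 4) as the main theorem of their paper, and our purpose is to prove it as simply as possible. Their separate results on $k$-centers and maximum spacing are not revisited.

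\subsection{Problem definition}
The input is an integer $k\ge2$ and a set $\X\subset\mathbb{R}^d$ of $n\ge k$ points. A $k$-clustering partitions $\X$ into $k$ groups and gives each group a representative in $\mathbb{R}^d$. If $\mu(\x)$ denotes the representative of the group of $\x$, the cost is
$$\sum_{\x\in\X}\|\x-\mu(\x)\|_1\quad\mbox{for $k$-medians},\qquad
\sum_{\x\in\X}\|\x-\mu(\x)\|_2^2\quad\mbox{for $k$-means}.$$

A \emph{cut} $(i,\theta)\in[d]\times\mathbb{R}$ separates the points with $x_i\le\theta$ from those with $x_i>\theta$. A $k$-clustering is \emph{explainable} if its groups are the leaves of a binary tree that applies a cut at each internal node. The \emph{price of explainability} is the supremum, over all instances, of the ratio between the least cost of an explainable $k$-clustering and the least cost $OPT$ of an unrestricted one.

It suffices to build trees with at most $k$ leaves, some possibly empty. Indeed, we can discard the empty leaves and then split others until there are $k$ groups, with both parts of a split keeping the old representative.

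\subsection{Our Contributions}
We prove that the price is at most $1+4d\log_{4/3}(8k)$ for $k$-medians (Section \ref{sec:medians}) and at most $2+128dk$ for $k$-means (Section \ref{sec:means}). The same rule gives both bounds:
\begin{quote}
Cut the longest side of the bounding box of the centers, within its middle half and not too near any center, so as to separate the fewest points from their centers.
\end{quote}
Cutting in the middle makes the side shrink geometrically. Avoiding the centers means that a given threshold is a candidate only while the side shrinks by a factor of at most $8k$. Hence each threshold is paid for $O(\log k)$ times.

The rule is deterministic and runs in polynomial time, and its analysis applies to any reference clustering. Started from a constant-factor approximation, it therefore also recovers the algorithmic form of the theorem of \cite{LM}.

The proof of that theorem ends with Section \ref{sec:means}. Section \ref{sec:tight} is an independent complement. It shows that either factor of $d\log k$ can be dropped, by proving the bound $\min\{1+H_{k-1},\,4d+2\}$ for $k$-medians, where $H_m=1+\frac12+\dots+\frac1m$. The first term is due to \cite{GPSY}. To our knowledge, the second is new.

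\subsection{Related Work}
The proof in \cite{LM} builds an optimal search tree for each coordinate by dynamic programming. It bounds the cost of these trees with a theorem on searching with priced queries \cite{CFGKRS}, and then merges them through least common ancestors. None of these steps is needed here.

Stronger bounds have been found since, and they imply those of Sections \ref{sec:medians} and \ref{sec:means}, where our contribution is the proof. For $k$-medians, random cuts give $O(\log^2k)$ \cite{GJPS}, $O(\log k\log\log k)$ \cite{MS21,EMN}, $O(d\log^2d)$ \cite{EMN}, $2\ln k+2$ \cite{MS23} and $1+H_{k-1}$ \cite{GPSY}. The price is $\Omega(\min\{d,\log k\})$ \cite{EMN}. For $k$-means, the bounds $O(k\log k)$ \cite{EMN}, $O(k\log\log k)$ \cite{GPSY} and, for $d\ge2$, $k^{1-2/d}\,\mathrm{polylog}(k)$ \cite{CH} are known.

The simplest earlier route we know to the $k$-medians bound is the $(1+o(1))\ln k$ analysis of Gupta, Pittu, Svensson and Yuan \cite[Section 2]{GPSY}. It uses exponential clocks, a monotonicity lemma, a rearrangement of probability mass and an entropy estimate. For $k$-means one must add an embedding into $\ell_1$ \cite{MS21}, or use a different argument that trades mistakes against the balance of the tree \cite{EMN}. Those results do not depend on $d$. Our proof keeps the factor $d$ of \cite{LM}, and in return it needs no random process, embedding or balance condition.

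Its ingredients have precedents. Minimizing the number of separated points, and charging each of them a diameter, comes from \cite{DFMR}. Choosing the longest side comes from \cite{LM}. Charikar and Hu \cite{CH} forbid cuts near the ends of that side as one step of a much longer argument. Cuts that separate very close centers are discarded in \cite{GJPS,MS21}. Closest to our counting is Gamlath, Jia, Polak and Svensson \cite{GJPS}, who write $OPT$ as an integral over cuts and note that each of their cuts is active at $O(\log k)$ scales. What we add is a rule for which such a count is the entire analysis.

\section{Bounds on $k$-medians for low dimensions}\label{sec:medians}
Fix an optimal unrestricted clustering. We call its distinct representatives \emph{centers}, and write $c(\x)$ for the center of $\x$. The cut $(i,\theta)$ separates $\x$ from $c(\x)$ exactly when $\theta$ lies in
$$I_i(\x)=\big[\min\{x_i,c(\x)_i\},\ \max\{x_i,c(\x)_i\}\big).$$
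We write $\len(\cdot)$ for the total length of a union of intervals.

For a node $u$ of a decision tree, let $S_u$ be the set of centers that reach $u$. Let $\X_u$ be the set of points $\x\in\X$ such that both $\x$ and $c(\x)$ reach $u$. If $|S_u|\ge2$, let $[a_u,a_u+L_u]$ be a longest side of the bounding box of $S_u$, and let $i_u$ be its coordinate. The set of \emph{admissible} thresholds at $u$ is
$$\Theta_u=\Big\{\theta\in\big[a_u+\tfrac14L_u,\ a_u+\tfrac34L_u\big]\ :\ |\theta-c_{i_u}|\ge\frac{L_u}{8k}\mbox{ for all }c\in S_u\Big\}.$$
Each center excludes length at most $L_u/(4k)$ from an interval of length $L_u/2$, so $\len(\Theta_u)\ge L_u/4$.

The tree is built by calling Algorithm \ref{alg} on the root.

\begin{algorithm}[H]
\caption{{\tt Ex-Middle}($u$)}\label{alg}
\begin{algorithmic}
\IF{$|S_u|=1$}
\STATE Make $u$ a leaf, represented by its only center
\ELSE
\STATE Pick $\theta\in\Theta_u$ so that $(i_u,\theta)$ separates the fewest points of $\X_u$ from their centers
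\STATE Split $u$ with the cut $(i_u,\theta)$ and call {\tt Ex-Middle} on both children
\ENDIF
\end{algorithmic}
\end{algorithm}

Both children receive a center, so there is one leaf per center. The quantity minimized is a step function of $\theta$ with at most $n+k$ jumps, and $\Theta_u$ consists of at most $k+1$ intervals, so a sweep finds the cut. Let ${\cal C}$ be the resulting clustering, and let $t_u$ be the number of points of $\X_u$ that the cut at $u$ separates from their centers. Sums over $u$ range over internal nodes.

\subsection{Approximation Analysis: Overview}
First, a point separated at $u$ pays at most $dL_u$ extra (Lemma \ref{lem:cost}):
\begin{equation}\label{eq:cost}
cost({\cal C})\le OPT+d\sum_u t_uL_u .
\end{equation}
Second, the best admissible threshold is no worse than the average one (Lemma \ref{lem:avg}):
\begin{equation}\label{eq:avg}
t_uL_u\le4\sum_{\x\in\X_u}\len\big(\Theta_u\cap I_{i_u}(\x)\big).
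\end{equation}
Third, let $N(\x,i,\theta)$ be the set of nodes $u$ with $\x\in\X_u$, $i_u=i$ and $\theta\in\Theta_u$. This set is small (Lemma \ref{lem:scales}):
\begin{equation}\label{eq:count}
|N(\x,i,\theta)|\le\log_{4/3}(8k).
\end{equation}
The lengths of the intervals $I_i(\x)$ add up to $OPT$. So, summing (\ref{eq:avg}) over $u$ and applying (\ref{eq:count}),
$$\sum_ut_uL_u\le4\sum_{\x\in\X}\sum_{i=1}^d\int_{I_i(\x)}|N(\x,i,\theta)|\,d\theta\le4\log_{4/3}(8k)\cdot OPT.$$
Substituting in (\ref{eq:cost}) gives the result.

\begin{thm}
For $k$-medians, the price of explainability is at most $1+4d\log_{4/3}(8k)$, which is $O(d\log k)$.
\end{thm}

\subsection{Approximation Analysis: Proofs}
The first lemma is the diameter bound of \cite{DFMR}.

\begin{lemma}\label{lem:cost}
Let $\mu(\x)$ be the representative of $\x$ in ${\cal C}$. If $\mu(\x)\ne c(\x)$, then $\x$ is counted in $t_u$ for a node $u$ with $\|\mu(\x)-c(\x)\|_\infty\le L_u$. In particular, (\ref{eq:cost}) holds.
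\end{lemma}
\begin{proof}
Let $u$ be the last node reached by both $\x$ and $c(\x)$. Then $\x$ is counted in $t_u$, and both $\mu(\x)$ and $c(\x)$ belong to $S_u$. The triangle inequality now gives (\ref{eq:cost}).
\end{proof}

\begin{lemma}\label{lem:avg}
Every internal node $u$ satisfies (\ref{eq:avg}).
\end{lemma}
\begin{proof}
By the choice of the cut, each $\theta\in\Theta_u$ lies in $I_{i_u}(\x)$ for at least $t_u$ points $\x\in\X_u$. Integrate over $\Theta_u$ and use $\len(\Theta_u)\ge L_u/4$.
\end{proof}

\begin{lemma}\label{lem:scales}
Let $N=N(\x,i,\theta)$ and $r=|\theta-c(\x)_i|$. Then
$$|N|\le\log_{4/3}(8k)\qquad\mbox{and}\qquad\sum_{u\in N}L_u\le32kr.$$
\end{lemma}
\begin{proof}
Assume $N\ne\emptyset$. Its nodes lie on the path followed by $c(\x)$; call them $u_1,\dots,u_m$ from top to bottom. Each of them cuts side $i$ of its box in the middle half, so $L_{u_{j+1}}\le\frac34L_{u_j}$. Since $\theta$ is admissible at $u_1$ and at $u_m$, and $c(\x)$ reaches both,
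$$\frac{L_{u_1}}{8k}\ \le\ r\ \le\ \frac34L_{u_m}\ \le\ \Big(\frac34\Big)^mL_{u_1}.$$
Hence $(4/3)^m\le8k$, and $\sum_jL_{u_j}\le4L_{u_1}\le32kr$.
\end{proof}

\section{The $k$-means problem}\label{sec:means}
We run the same algorithm on the centers of an optimal $k$-means clustering, whose cost is now denoted by $OPT$.

\begin{thm}
For $k$-means, the price of explainability is at most $2+128dk$. In particular, it is $O(dk\log k)$.
\end{thm}
\begin{proof}
The first statement of Lemma \ref{lem:cost} and the inequality $\|y+z\|_2^2\le2\|y\|_2^2+2\|z\|_2^2$ give
$$cost({\cal C})\le2\,OPT+2d\sum_ut_uL_u^2.$$
Multiply (\ref{eq:avg}) by $L_u$, sum over $u$ and apply the second bound of Lemma \ref{lem:scales}:
\[
\sum_ut_uL_u^2\le4\sum_{\x,i}\int_{I_i(\x)}32k\,|\theta-c(\x)_i|\,d\theta
=64k\sum_{\x,i}\big(x_i-c(\x)_i\big)^2=64k\cdot OPT.\qedhere
\]
\end{proof}

\section{Tight bounds on $k$-medians}\label{sec:tight}
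Nothing above depends on this section. Here we analyze the random-cut algorithm of \cite{GJPS,MS21,EMN}, in continuous time as in \cite{GPSY}.

Let $\eta$ be a Poisson process of unit intensity on $([d]\times\mathbb{R})\times(0,\infty)$. If $(e,t)\in\eta$, we say that the cut $e$ \emph{arrives} at time $t$. Almost surely, all arrival times are distinct. The algorithm splits each node by the first cut to arrive among those that separate two of its centers. A node with one center is a leaf, represented by that center.

We use two textbook properties of $\eta$ \cite[Chapters 4 and 20]{LP}.
\begin{itemize}
\item \emph{Mecke's equation:} $\E\sum_{q\in\eta}f(q,\eta\setminus\{q\})=\int\E f(q,\eta)\,dq$ for every measurable $f\ge0$.
\item \emph{Harris's inequality:} if the events $E_1,\dots,E_m$ are preserved by adding points to $\eta$, then $\Pr[\bigcap_jE_j]\ge\prod_j\Pr[E_j]$.
\end{itemize}

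Let $D(y,z)$ be the set of cuts that separate $y$ from $z$, so that $\len(D(y,z))=\|y-z\|_1$. Fix $\x\in\X$, put $c=c(\x)$, and let $w$ be the center in the leaf of $\x$. Put $A=D(\x,c)$ and $\delta=\len(A)$. We assume $\delta>0$, since otherwise $w=\x$.

For each center $a$, let $B_a=D(\x,a)\setminus A$ and $\ell_a=\len(B_a)$. Let $\tau_a$ be the time of the first arrival in $B_a$, with $\tau_a=\infty$ if $\ell_a=0$. Note that $\ell_c=0$ and
\begin{equation}\label{eq:extra}
\|\x-w\|_1\le\delta+\ell_w .
\end{equation}
For $e\in A$, let $F_e$ be the set of centers on the same side of $e$ as $\x$.

\begin{fact}\label{fact}
(i) For each center $a\ne w$, the first cut to arrive in $D(w,a)$ leaves $\x$ with $w$.

(ii) If $w\ne c$, then some $(e,t)\in\eta$ satisfies $e\in A$, $w\in F_e$ and $t<\tau_w$.
\end{fact}
\begin{proof}
The cut in (i) is the one used at the node where $w$ and $a$ part, and $\x$ follows $w$. For (ii), apply (i) with $a=c$ and note that $B_w\subseteq D(w,c)\setminus A$.
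\end{proof}

\subsection{Dependence on $k$}
Passing to $F_e$, as we do next, is the key idea of \cite[Section 2]{GPSY}. We replace their rearrangement and entropy estimates by a maximum of exponential variables. This yields the exact constant, for which \cite[Section 5]{GPSY} gives a separate and longer proof.

\begin{lemma}\label{lem:k}
$\E\,\ell_w\le H_{k-1}\,\delta$.
\end{lemma}
\begin{proof}
For $e\in A$, let $w_e$ be the center that $\x$ receives when the algorithm is run on $F_e$ with the same $\eta$. It is the only center of $F_e$ that has property (i) against all the others, so $w\in F_e$ implies $w=w_e$. An arrival of $e$ affects neither $w_e$ nor any $\tau_a$. By (ii) and Mecke's equation,
$$\E\,\ell_w\le\E\sum_{(e,t)\in\eta,\ e\in A}\ell_{w_e}\mathbf{1}[t<\tau_{w_e}]
=\int_A\E[\ell_{w_e}\tau_{w_e}]\,de\le\delta\cdot\E\max_a\ell_a\tau_a,$$
where $0\cdot\infty=0$ and the terms with $F_e=\emptyset$ are zero. At most $k-1$ centers have $\ell_a>0$, and for each of them $\ell_a\tau_a$ is exponential with mean $1$. Harris's inequality, applied to the events $\ell_a\tau_a\le y$, gives
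\[
\E\max_a\ell_a\tau_a\le\int_0^\infty\big(1-(1-\exp(-y))^{k-1}\big)\,dy=H_{k-1}.\qedhere
\]
\end{proof}

\subsection{Dependence on $d$}
The count that ends the next proof is in the style of the sampling lemma of G\"artner and Welzl \cite{GW}.

\begin{lemma}\label{lem:d}
$\E\,\ell_w\le(4d+1)\,\delta$.
\end{lemma}
\begin{proof}
The cuts outside $A$ form $2d$ half-lines, which start at the ends of the intervals $I_i(\x)$. Each $B_a$ is a union of initial segments of these half-lines. Let $R(t)$ be the union of the $2d$ maximal initial segments in which nothing arrives strictly before time $t$. Then $\E\len(R(t))=2d/t$, and $\tau_a\ge t$ implies $\ell_a\le\len(R(t))$.

Let $(e,s)$ be the first arrival in $A$ and let $s'$ be the time of the second. These are independent of the arrivals outside $A$, and $s$ is independent of $e$.

\medskip
{\it Case 1: $\tau_w\ge s'$.} Here $\ell_w\le\len(R(s'))$. The density of $s'$ is $\delta^2t\exp(-\delta t)$, so this case contributes at most $2d\,\E[1/s']=2d\delta$ to $\E\,\ell_w$.

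\medskip
{\it Case 2: $\tau_w<s'$.} Here $w\ne c$, and the arrival in Fact \ref{fact}(ii) must be $(e,s)$. Thus $w\in F_e$ and $s<\tau_w$. Moreover, $\tau_w$ equals $T=\max_{a\in F_e}\tau_a$. Otherwise, the cuts arriving up to time $\tau_w$ would separate $\x$ from $w$ but not from some $a\in F_e$, contradicting Fact \ref{fact}(i). Hence $\ell_w\le\len(R(T))\,\mathbf{1}[s<T]$.

Condition on $e$. We may assume that $F_e\ne\emptyset$ and that $\ell_a>0$ for all $a\in F_e$, since otherwise this case cannot occur. Then $T$ is finite, and both $T$ and $R$ depend only on the arrivals outside $A$. As $\Pr[s<t]\le\delta t$ for every $t$, this case contributes at most $\delta\,\E[T\len(R(T))]$.

It remains to show that $\E[T\len(R(T))]\le2d+1$. Call $(f,t)\in\eta$ \emph{special} if $t<T$ and $f\in R(T)$ hold once it is deleted and $T$ and $R$ are recomputed. By Mecke's equation, $\E[T\len(R(T))]$ is the expected number of special arrivals. An arrival after time $T$ is not special, because deleting it leaves $T$ unchanged. There is one arrival at time $T$. Finally, a deletion cannot decrease $T$, so a special arrival before time $T$ is nearer to the start of its half-line than any other arrival there before time $T$. Each half-line has at most one such arrival, which gives at most $2d+1$ in all.
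\end{proof}

We combine (\ref{eq:extra}) with Lemmas \ref{lem:k} and \ref{lem:d} and sum over $\x\in\X$. Some tree costs no more than the expectation, which proves the upper bound below. The matching lower bound $\Omega(\min\{d,\log k\})$ is that of \cite{EMN}.

\begin{thm}
For $k$-medians, the price of explainability is at most $\min\{1+H_{k-1},\,4d+2\}$. Consequently, it is $\Theta(\min\{d,\log k\})$.
\end{thm}

\end{document}
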